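# The variable-wise quantile classifier is asymptotically optimal on ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variable-wise quantile classifier chooses a percentage and a weight for every variable by maximising an asymmetric Laplace likelihood, a criterion that makes no reference to misclassification. We ask whether there is a scale of measurement on which this choice is nevertheless the best one for classification. The scale of pooled ranks has this property. For two classes and many independent, individually weak variables, the classifier trained on ranks is asymptotically as accurate as an oracle that knows the distributions and can pick the percentages, monotone transformations, and the way of combining the variables. No moment or location shift assumption is needed, and the dimension may grow arbitrarily fast. Up to trivial changes, no other smooth transformation and no other penalty term achieves this. The loss caused by irrelevant variables is determined with its exact constant.

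## 1 Introduction

Quantile classifiers compare each component of a new observation with a within-class quantile and add up the resulting discrepancies. Hall, Titterington and Xue (2009) used medians. Hennig and Viroli (2016) chose one percentage for all variables by minimising the training error, and proved that this choice is asymptotically optimal in fixed dimension. Lai and McLeod (2020) and Pritchard and Liu (2020) combined the discrepancies by a second, discriminative fit.

Berrettini, Hennig and Viroli (2025) introduced the variable-wise quantile classifier (VWQC), in which every variable has its own percentage and weight. These are estimated from an asymmetric Laplace likelihood. The authors proved consistency for the population minimiser of their criterion, and pointed out that this does not give optimality for classification. They also left the case of growing dimension open.

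Existing theory for related classifiers does not fill this gap. The high-dimensional results of Hall et al. (2009), Hennig and Viroli (2016) and Farcomeni, Geraci and Viroli (2022) show that the error tends to zero under location shifts. They do not distinguish good percentages from bad ones. The Bayes optimality result of Lai and McLeod (2020) assumes asymmetric Laplace data.

Quantiles commute with increasing transformations, but the VWQC criterion does not. It is therefore natural to ask on which scale the variables should be measured, and whether on some scale the likelihood selects the parameters that classify best. We show that pooled ranks are such a scale, and essentially the only one. On ranks the penalty term cancels the part of the criterion that describes distributional shape, and the remainder measures class separation. The weights come out right as well.

Several ingredients are classical. Conover and Iman (1980) proposed ranking the variables before discriminant analysis. On ranks, the VWQC criterion turns out to be essentially the goodness-of-fit measure of Koenker and Machado (1999), and we expand it in the manner of Vervaat (1972). The leading term is the maximally selected chi-square statistic of Miller and Siegmund (1982), which has also been used to dichotomise variables for the naive Bayes classifier (Garcia et al., 2026).

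Section 2 defines the classifier and shows how to compute it exactly. Section 3 proves optimality and its converse, and then treats irrelevant and strong variables. Section 4 gives examples, and Section 5 discusses the scope of the results.

## 2 The quantile classifier on ranks

Let $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^p$ be training observations with class labels $c_i\in\{1,2\}$. Class $k$ has $n_k\ge2$ observations, and $\pi_k=n_k/n$. Percentages are taken from a fixed nonempty compact set $\Theta\subseteq[\tau,1-\tau]$, where $0<\tau<1/2$. A constraint of this kind is used by Hennig and Viroli (2016), and is one of the two suggested by Berrettini et al. (2025).

Write $v(\theta)=\theta(1-\theta)$. The quantile discrepancy is

$$\Phi(x,\theta,\xi)=\big(\theta+(1-2\theta)\mathbf 1_{[x\le\xi]}\big)|x-\xi|=\theta(x-\xi)+(\xi-x)_+ .$$

With oriented integrals, as everywhere below,

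$$\Phi(x,\theta,\xi_2)-\Phi(x,\theta,\xi_1)=\int_{\xi_1}^{\xi_2}\big(\mathbf 1_{[x\le t]}-\theta\big)\,dt. \tag{1}$$

A $\theta$-quantile of a cdf $G$ is any $q$ with $G(q-)\le\theta\le G(q)$. Let $q_{kjn}(\theta)$ be the smallest sample $\theta$-quantile of variable $j$ in class $k$, and put

$$W_{jn}(\theta)=\frac1n\sum_{i=1}^n\Phi\big(x_{ij},\theta,q_{c_ijn}(\theta)\big).$$

For each $j$, the VWQC minimises $\lambda W_{jn}(\theta)-\log\{\lambda v(\theta)\}$ over $\lambda>0$ and $\theta\in\Theta$. This gives

$$\hat\theta_j=\operatorname*{arg\,min}_{\theta\in\Theta}\frac{W_{jn}(\theta)}{v(\theta)},\qquad \hat\lambda_j=\frac1{W_{jn}(\hat\theta_j)}, \tag{2}$$

where we take the smallest minimiser. With $\hat q_{kj}=q_{kjn}(\hat\theta_j)$, a new observation $\mathbf z$ is assigned to class 1 if $\sum_jS_j>0$ and to class 2 otherwise, where

$$S_j=\frac{\hat\lambda_j}2\big\{\Phi(z_j,\hat\theta_j,\hat q_{2j})-\Phi(z_j,\hat\theta_j,\hat q_{1j})\big\}. \tag{3}$$

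### 2.1 Pooled ranks

Suppose that there are no ties, and let $R_j(x)=n^{-1}\#\{i:x_{ij}\le x\}$. The *rank VWQC* is the above classifier with $x_{ij}$ replaced by $R_j(x_{ij})$ and $z_j$ by $R_j(z_j)$. From now on $q_{kjn}$, $W_{jn}$, (2) and (3) refer to ranks. We omit $j$ when discussing a single variable.

The pooled ranks are $1/n,\dots,n/n$. If $\phi$ is the fractional part of $n\theta$, then

$$\frac1n\sum_{i=1}^n\Phi(i/n,\theta,\theta)=\theta\Big(\frac{n+1}{2n}-\theta\Big)+\int_0^\theta\frac{\lfloor nt\rfloor}n\,dt=\frac{v(\theta)}2+\frac{\phi(1-\phi)}{2n^2}.$$

Let $\tilde G_k$ be the empirical cdf of the ranks in class $k$. By (1),

$$W_n(\theta)=\frac{v(\theta)}2-B_n(\theta)+O(n^{-2}),\qquad B_n(\theta)=\sum_{k=1}^2\pi_k\int_{q_{kn}(\theta)}^\theta\big(\tilde G_k(t)-\theta\big)\,dt. \tag{4}$$

Both summands of $B_n$ are nonnegative. They measure how much discrepancy is saved by giving each class its own quantile. Thus $\hat\theta$ maximises $B_n/v$ up to $O(n^{-2})$.

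The ranks in class $k$ are distinct multiples of $1/n$, so their absolute deviations from any point sum to at least $\lfloor n_k^2/4\rfloor/n\ge n_k^2/(8n)$. Hence $\tau/16\le W_n\le1$ on $\Theta$, and

$$1\le\hat\lambda\le16/\tau. \tag{5}$$

### 2.2 Estimation

Our results concern the global minimiser in (2), which can be found without iteration. The points $i/n_k$ cut $(0,1)$ into fewer than $n$ intervals on which both sample quantiles are constant. On each interval

$$\frac{W_n(\theta)}{v(\theta)}=\frac\alpha\theta+\frac\beta{1-\theta},$$

where $\alpha$ and $\beta$ are the means of the negative and positive parts of the residuals. This function is convex with minimum at $\sqrt\alpha/(\sqrt\alpha+\sqrt\beta)$, and all values of $\alpha,\beta$ can be read from cumulative sums. For $\Theta=[\tau,1-\tau]$, the classifier is therefore computed exactly in $O(pn\log n)$ operations. Wright (2024) gives a finite procedure for the corresponding one-sample likelihood.

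## 3 Optimality

We consider a sequence of problems in which $n_1,n_2,p$ and the class distributions may all change. Within each class the training observations are i.i.d., and the two samples and the new observation are independent.

The error $L$ of a classifier is the average of its two class-wise misclassification probabilities, taken over the training sample and the new observation. We express it as an equivalent Mahalanobis distance $M$ through

$$L=\mathcal N(-M/2),$$

where $\mathcal N$ is the standard normal cdf. The values for the rank VWQC are $L_R$ and $M_R$.

Let $F_{kj}$ be the cdf of variable $j$ in class $k$, assumed continuous, and let $H_j=\pi_1F_{1j}+\pi_2F_{2j}$. Let $G_{kj}$ be the cdf of $H_j(X_j)$ in class $k$, and put $h_j=G_{1j}-G_{2j}$. Since $\pi_1G_{1j}(t)+\pi_2G_{2j}(t)=t$ on $[0,1]$, the function $G_{kj}$ has Lipschitz constant $1/\pi_k$, and

$$G_{1j}(t)=t+\pi_2h_j(t),\qquad G_{2j}(t)=t-\pi_1h_j(t). \tag{6}$$

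Cutting variable $j$ at its pooled $\theta$-quantile gives a binary variable with mean difference $h_j(\theta)$ and pooled variance $v(\theta)$. Accordingly, define

$$d_j^2=\max_{\theta\in\Theta}\frac{h_j(\theta)^2}{v(\theta)},\qquad D^2=\sum_{j=1}^pd_j^2 .$$

Let $\epsilon_j$ be the essential supremum of $\max(|h_j|,|h_j'|)$ on $J=[\tau/2,1-\tau/2]$. If densities exist, $h_j'$ is $(f_{1j}-f_{2j})/(\pi_1f_{1j}+\pi_2f_{2j})$ evaluated at the pooled quantile.

We compare the rank VWQC with a large class of competitors. A *quantile-based rule* selects $\theta_j\in\Theta$ for every $j$ and clips $z_j$ to the interval between the two class-wise $\theta_j$-quantiles, either sample or population ones. It then applies an arbitrary measurable decision function to the clipped vector. All these choices may depend on the training sample and on the true distributions.

By (1), a difference of discrepancies depends only on the clipped value, also after any nondecreasing transformation of the variable. So, with percentages in $\Theta$, the class contains the median classifier, the classifier of Hennig and Viroli (2016), the VWQC on every scale, and the ensemble quantile classifier with any metalearner.

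The assumptions are as follows.

**A1** Within each class the variables are independent with continuous cdfs, and $\min(\pi_1,\pi_2)\ge\pi_0$ for a fixed $\pi_0>0$.

**A2** $\liminf D>0$, $\max_j\epsilon_j\le1/2$, and $\sum_j\epsilon_j^4=o(D^2)$.

**A3** $p/n=o(D^2)$.

A2 says that the separation comes from many weak variables. A3 says that the average of the $d_j^2$ is large compared with $1/n$. It places no upper limit on $p$.

**Theorem 1.** *Assume A1–A3.*

*(a) The rank VWQC satisfies $M_R/D\to1$.*

*(b) Every sequence of quantile-based rules satisfies $\limsup M/D\le1$.*

Thus, for bounded $D$, the rank VWQC attains the smallest possible error $\mathcal N(-D/2)+o(1)$. For $D\to\infty$, it attains the best possible exponent, $\log L_R\sim-D^2/8$.

**Proof:** We expand the criterion and the first two moments of each $S_j$, with remainder bounds that hold for every training sample. The remainders can then be added over any number of variables. For (b), the same is done for the likelihood ratio of the clipped observation. The positive constants $C,c$, and those in $O(\cdot)$, depend only on $\tau$ and $\pi_0$.

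*Step 1: an almost linear cdf.* Let $q$ be a $\theta$-quantile of a cdf $G$. Suppose that $|G(t)-t-b|\le\gamma$ for $|t-\theta|\le\ell$, where $\ell>|b|+\gamma$. Then

$$|q-\theta+b|\le\gamma,\qquad\Big|\int_q^\theta(G(t)-\theta)\,dt-\frac{b^2}2\Big|\le\gamma(|b|+\gamma). \tag{7}$$

The first bound holds because $G<\theta$ just below $\theta-b-\gamma$ and $G>\theta$ just above $\theta-b+\gamma$. For the second, $\xi\mapsto\int_\xi^\theta(G(t)-\theta)dt$ is maximised at $q$, whereas $\xi\mapsto\int_\xi^\theta(t+b-\theta)dt$ has its maximum $b^2/2$ at $\theta-b$. Both maximisers lie within $|b|+\gamma$ of $\theta$, and on this range the two functions differ by at most $\gamma(|b|+\gamma)$.

*Step 2: the criterion for one variable.* Applying $H$ almost surely leaves all ranks unchanged. We may therefore assume that class $k$ has cdf $G_k$, and we call the new observation $U$. Let $G_{kn}$ be the empirical cdf of class $k$ on this scale, and put

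$$\zeta=\frac1n+\max_k\sup_t|G_{kn}(t)-G_k(t)|.$$

The inequality $P(\sup|G_{kn}-G_k|>x)\le2\exp(-2n_kx^2)$ (Massart, 1990) gives $E\zeta^4\le Cn^{-2}$.

Let $G_k^*$ be the cdf of $R(U)$ given the training sample, for $U$ from class $k$. Since $|R(t)-t|\le\zeta$ on $[0,1]$ and $G_k$ is Lipschitz, there is a constant $C_0$ with

$$\sup_t|G(t)-G_k(t)|\le C_0\zeta\qquad\text{for }G\in\{G_k,G_{kn},\tilde G_k,G_k^*\}. \tag{8}$$

Put $\omega=\epsilon^2+\zeta$ and $r=\omega(d+\omega)$. Because $d\le C\epsilon$ and $\omega\le C$, we have

$$(d+\omega)^2\le C\omega,\qquad(d+\omega)^3\le Cr,\qquad n^{-2}\le r\le C\omega. \tag{9}$$

Suppose for now that $\omega<\omega_0$, a small constant. Fix $\theta\in\Theta$ and set

$$b_1=\pi_2h(\theta),\quad b_2=-\pi_1h(\theta),\quad\ell=3(\epsilon+C_0\zeta),\quad\gamma=\epsilon\ell+C_0\zeta.$$

If $\omega_0$ is small enough, then $\ell\le\tau/2$, $\gamma\le C\omega$, and $|b_k|+\gamma\le\ell/3+\ell/2<\ell$. By (6), each cdf in (8) satisfies

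$$|G(t)-t-b_k|\le\gamma\qquad\text{for }|t-\theta|\le\ell. \tag{10}$$

By (7), every $\theta$-quantile $q$ of any of these cdfs satisfies

$$q=\theta-b_k+O(\omega). \tag{11}$$

Also $|b_k|\le d$, so (7) gives $B_n(\theta)=\pi_1\pi_2h(\theta)^2/2+O(r)$. Inserting this in (4) yields, uniformly on $\Theta$,

$$\frac{W_n(\theta)}{v(\theta)}=\frac12-\frac{\pi_1\pi_2}2\,\frac{h(\theta)^2}{v(\theta)}+O(r). \tag{12}$$

Write $\hat\Delta=\hat q_2-\hat q_1$. From (5), (9), (11) and (12),

$$\frac{h(\hat\theta)^2}{v(\hat\theta)}=d^2+O(r),\qquad\frac{\hat\lambda}2=\frac1{v(\hat\theta)}+O(\omega),\qquad\hat\Delta=h(\hat\theta)+O(\omega). \tag{13}$$

*Step 3: moments of $S$.* Let $E_k^*$ denote expectation given the training sample, with $U$ from class $k$. By (10) and (11), $G_k^*(t)-\hat\theta=t-\hat q_k+O(\omega)$ for $t$ between $\hat q_1$ and $\hat q_2$. Hence (1) gives

$$E_k^*S=\frac{\hat\lambda}2\int_{\hat q_1}^{\hat q_2}\big(G_k^*(t)-\hat\theta\big)\,dt=\frac{\hat\lambda}2\Big\{(-1)^{k-1}\frac{\hat\Delta^2}2+O(r)\Big\}.$$

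The quantity $2S/\hat\lambda$ equals $(1-\hat\theta)\hat\Delta$ if $R(U)\le\min_k\hat q_k$, and $-\hat\theta\hat\Delta$ if $R(U)>\max_k\hat q_k$. Its absolute value never exceeds $|\hat\Delta|$. The two events have conditional probabilities $\hat\theta+O(d+\omega)$ and $1-\hat\theta+O(d+\omega)$. Therefore

$$E_k^*S^2=\frac{\hat\Delta^2}{v(\hat\theta)}\{1+O(d+\omega)\}. \tag{14}$$

Using (9) and (13), we obtain

$$|S|\le C(d+\omega),\qquad E_k^*S=(-1)^{k-1}\frac{d^2}2+O(r),\qquad E_k^*S^2=d^2+O(r). \tag{15}$$

If $\omega\ge\omega_0$, then (15) holds trivially, because $r\ge\omega_0^2$ while $S$ and $d$ are bounded. So (15) holds for every training sample.

*Step 4: from cumulants to errors.* Let $T$ be a sequence of random variables and $\sigma$ a sequence of numbers with $\liminf\sigma>0$. Suppose that

$$\log Ee^{-tT}=\frac{t^2-t}2\sigma^2+o(\sigma^2)\qquad\text{for every }t\in[-1,1]. \tag{16}$$

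We claim that $P(T<0)$ and $P(T\le0)$ are both $\mathcal N(-(1+o(1))\sigma/2)$.

It suffices to treat subsequences along which $\sigma$ has a limit. If the limit $\sigma_0$ is finite, convergence of moment generating functions gives $T\Rightarrow N(\sigma_0^2/2,\sigma_0^2)$, and the claim follows.

If $\sigma\to\infty$, we must show that both probabilities have logarithm $-(1+o(1))\sigma^2/8$. Markov's inequality with $t=1/2$ gives the upper bound. For the lower bound, fix $u\in(1/2,1)$ and change measure with density $e^{-uT}/Ee^{-uT}$. For small fixed $|t|$, the new measure satisfies

$$\log\tilde Ee^{-tT}=\sigma^2\{t(u-1/2)+t^2/2+o(1)\}.$$

By Markov's inequality, $T/\sigma^2\to1/2-u$ in probability under this measure. The event $(1-2u)\sigma^2<T<0$ thus has new probability tending to one, so

$$P(T<0)\ge(1-o(1))\,e^{u(1-2u)\sigma^2}\,Ee^{-uT}.$$

Take logarithms, divide by $\sigma^2$, pass to the limit, and let $u\downarrow1/2$. This proves the claim.

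*Step 5: proof of (a).* Let $\eta^2=(\sum_j\epsilon_j^4+p/n)/D^2$, which tends to zero by A2 and A3. By the Cauchy–Schwarz inequality,

$$\sum_jE\omega_j^2\le C\eta^2D^2,\qquad\sum_jEr_j\le C(\eta+\eta^2)D^2=o(D^2). \tag{17}$$

For $|S|\le C$ and $|t|\le1$, Taylor expansion gives

$$\log Ee^{-tS}=-tES+\frac{t^2}2ES^2+O\big(|t|^3E|S|^3+t^2(ES)^2\big). \tag{18}$$

Let $E_k$ denote expectation over the training sample and a new observation from class $k$. By (9) and (15), both $E_k|S_j|^3$ and $(E_kS_j)^2$ are $O(Er_j)$. Hence

$$\log E_1e^{-tS_j}=\frac{t^2-t}2d_j^2+O(|t|\,Er_j). \tag{19}$$

The same holds for $-S_j$ under $E_2$. Each $S_j$ depends only on the $j$th coordinates of the training data and of the new observation, so the $S_j$ are independent by A1. Summing (19) gives (16) with $\sigma=D$ for each class. This proves (a).

*Step 6: proof of (b).* By (17), the event $\mathcal E=\{\sum_j\omega_j^2\le\eta D^2\}$ has probability tending to one. On $\mathcal E$ we have $\sum_jr_j\le(\sqrt\eta+\eta)D^2$. Fix any sequence of training samples in $\mathcal E$ and condition on it. The percentages $\theta_j$ of the rule are then fixed.

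Call variable $j$ regular if $\omega_j<\omega_1$, where $\omega_1\le\omega_0$ is a small constant. The number $m$ of other variables is at most $\eta D^2/\omega_1^2=o(D^2)$.

Consider a regular variable. Transformed by $H$, the two quantiles used by the rule are $\theta$-quantiles of $G_k$ or $G_{kn}$. By (11), they lie in

$$I=[\alpha,\beta]=[\theta-C(d+\omega),\ \theta+C(d+\omega)],$$

and $I\subset J$ if $\omega_1$ is small. Since $Z=H^{-1}(H(Z))$ almost surely, the value seen by the rule is a function of $U=H(Z)$ clipped to $I$.

Let $\mu$ be the law of a uniform variable clipped to $I$. By (6), the clipped $U$ has $\mu$-density $1+\pi_2y$ in class 1 and $1-\pi_1y$ in class 2, where

$$y(\alpha)=\frac{h(\alpha)}\alpha,\qquad y=h'\ \text{ on }(\alpha,\beta),\qquad y(\beta)=-\frac{h(\beta)}{1-\beta}.$$

For small $\omega_1$ we have $|y|\le2\epsilon/\tau\le1/2$. Both $h(\alpha)$ and $h(\beta)$ equal $h(\theta)+O(\omega)$, and $\int_I(h')^2\le\epsilon^2(\beta-\alpha)\le Cr$. With (9), this gives

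$$\int y\,d\mu=0,\qquad\int y^2d\mu=\frac{h(\theta)^2}{v(\theta)}+O(r),\qquad\int|y|^3d\mu=O(r).$$

The log likelihood ratio $T_j$ of the clipped variable therefore satisfies, for $|t|\le1$,

$$\log E_1^*e^{-tT_j}=\log\int(1+\pi_2y)^{1-t}(1-\pi_1y)^t\,d\mu=\frac{t^2-t}2\,\frac{h_j(\theta_j)^2}{v(\theta_j)}+O(r_j).$$

The same expansion holds for $-T_j$ in class 2.

Put $D_0^2=D^2-\sum_{j\text{ regular}}h_j(\theta_j)^2/v(\theta_j)$, which is nonnegative. We give the rule one further independent observation, distributed as $N(\pm D_0/2,1)$ according to the class. This cannot increase the smallest attainable error. The joint log likelihood ratio of this observation and the clipped regular variables satisfies (16) with $\sigma=D$. By Step 4, their Bayes error is $\mathcal N(-(1+o(1))D/2)$.

Finally, reveal the remaining $m$ variables completely. The Bayes error is half the integral of the smaller of the two densities, and for product densities

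$$\int\min(f_1\otimes g_1,f_2\otimes g_2)\ge\int\min(f_1,f_2)\int\min(g_1,g_2).$$

By A2, every variable has $\int\min(G_1',G_2')\ge\int_J(1-|h'|)\ge1/4$. The conditional error of the rule is thus at least

$$4^{-m}\,\mathcal N(-(1+o(1))D/2).$$

Along subsequences with bounded $D$ we eventually have $m=0$. If $D\to\infty$, then $4^{-m}=e^{-o(D^2)}$. In both cases the factor can be absorbed in the $o(1)$. The sequence of training samples was arbitrary, so the bound is uniform on $\mathcal E$. Since $P(\mathcal E)\to1$, (b) follows. ∎

### 3.1 Other scales and penalties

One could use normal scores in place of ranks, keep the original scale, or change the penalty term. We now show that optimality is then lost, even if the distributions are known.

Let $a$ be an integrable function on $(0,1)$ with continuous positive derivative, and let $w$ be positive and continuous on $(0,1)$. The *$(a,w)$-classifier* transforms variable $j$ by $a\circ H_j$. It minimises $\lambda W_j(\theta)-\log\{\lambda w(\theta)\}$ over $\lambda>0$ and $\theta\in\Theta=[\tau,1-\tau]$, where $W_j$ is the population mean discrepancy on the new scale. It then applies (3) with population quantiles.

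If $a$ is the pooled quantile function of the variables, the $(a,v)$-classifier is the population VWQC on the original data. Affine $a$ corresponds to ranks.

**Theorem 2.** *(a) If $a$ is not affine on $\Theta$, there is a sequence of problems satisfying A1–A3 in which $L_R\to0$, while the $(a,v)$-classifier eventually has $L=1/2$.*

*(b) If the $(a,w)$-classifier satisfies $M/D\to1$ for every $\tau$ and every sequence satisfying A1–A3, then $a$ is affine and $w$ is a constant multiple of $\theta(1-\theta)$.*

**Proof:** Take $n_1=n_2=p$ and $\delta=p^{-1/4}$. Let every variable be $a(U)$, where $U$ has class-wise cdfs $t\pm\delta g(t)/2$. Here $g$ is smooth, has compact support in $(0,1)$, and does not vanish identically on $\Theta$. For large $p$ these are strictly increasing cdfs on $[0,1]$. With independent variables A1–A3 hold, because $D^2=\sqrt p\,\max_\Theta g^2/v$ and $\sum_j\epsilon_j^4$ is bounded. In particular $L_R\to0$.

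Define

$$\rho(\theta)=\int_0^1\Phi(a(t),\theta,a(\theta))\,dt=\theta\int_0^1a-\int_0^\theta a.$$

Then $\rho''=-a'$, $\rho(0)=\rho(1)=0$, and $\rho>0$ on $(0,1)$. Let $q_k=G_k^{-1}(\theta)$. By (1) and a change of variables,

$$W(\theta)=\rho(\theta)-\frac12\sum_k\int_{q_k}^\theta(G_k(t)-\theta)a'(t)\,dt=\rho(\theta)-\frac{\delta^2}8\big\{a'(\theta)g(\theta)^2+o(1)\big\} \tag{20}$$

uniformly on $\Theta$. The second equality uses (7), the continuity of $a'$, and the constant sign of $G_k-\theta$ between $q_k$ and $\theta$.

Suppose first that $\rho/w$ is not constant on $\Theta$. Choose $g$ supported in a compact subinterval of $\Theta$ that contains no minimiser of $\rho/w$. By (20), the selected percentages eventually lie outside this subinterval. There $q_1=q_2=\theta$, so all scores vanish and $L=1/2$. If $\rho/v$ is constant on $\Theta$, then so is $a'=-\rho''$. This proves (a), and shows that $\rho/w$ is constant in (b).

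Given this, (20) shows that the selected percentages maximise $\kappa g^2/v+o(1)$, where $\kappa=va'/\rho$. Suppose that $\kappa$ is not constant on $\Theta$, and put $g_0=v^{1/2}\kappa^{-1/4}$. Every maximiser of $\kappa g_0^2/v=\kappa^{1/2}$ minimises the nonconstant function $g_0^2/v=\kappa^{-1/2}$. Choose $g$ sufficiently close to $g_0$, uniformly on $\Theta$. Then, for some $\beta<1$, the selected percentages eventually lie in

$$\Theta'=\big\{\theta\in\Theta:\ g(\theta)^2/v(\theta)\le\beta\max\nolimits_\Theta g^2/v\big\}.$$

Since $g>0$ on $\Theta'$, A1–A3 also hold for $\Theta'$. Theorem 1(b) applied to $\Theta'$ gives $\limsup M/D\le\sqrt\beta$, a contradiction. As $\tau$ is arbitrary, $\kappa$ is constant on $(0,1)$.

Now put $Y=v\rho'-v'\rho$, so that $Y'=(2-\kappa)\rho$. Because $a$ is monotone and integrable, $va$ tends to zero at both endpoints, and hence so does $Y$. Integration gives $\kappa=2$ and $Y\equiv0$. Thus $\rho/v$ is constant. It follows that $a'$ and $w/v$ are constant. ∎

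The penalty of the VWQC was obtained from the normalising constant of the asymmetric Laplace density. Theorem 2 shows that the same penalty is forced by the demand for optimal classification.

### 3.2 Irrelevant variables

A3 can fail if most variables carry no information. The loss can then be determined exactly. Let $\mathbb B$ be a Brownian bridge, and define

$$\nu_\Theta=E\max_{\theta\in\Theta}\frac{\mathbb B(\theta)^2}{v(\theta)},\qquad D_*=\frac{D^2}{\sqrt{D^2+4\nu_\Theta\,p/n}}.$$

**Theorem 3.** *Assume A1, A2 and $n_1=n_2$. Suppose that $F_{1j}=F_{2j}$ for all but $s$ variables, where $s/n=o(D^2)$. If $\liminf D_*>0$, then $M_R/D_*\to1$. If $D_*\to0$, then $L_R\to1/2$.*

**Proof:** Since $D^2\le Cs$, we have $n\to\infty$. Consider an irrelevant variable. The law of its score $S$ depends only on $n$ and $\Theta$. Exchanging the two training samples leaves $W_n$ unchanged and reverses the sign of $S$, so $ES=0$. By (15), $|S|\le C\zeta$.

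Put $\hat h=\tilde G_1-\tilde G_2$. Then $n\hat h(t)/2$ is the sum of the first $\lfloor nt\rfloor$ terms of a uniformly random arrangement of $n/2$ values $+1$ and $n/2$ values $-1$. Such partial sums, divided by $\sqrt n$, converge weakly to $\mathbb B$ (Billingsley, 1968, Theorem 24.1). Hence $\sqrt n\,\hat h/2\Rightarrow\mathbb B$.

We have $\tilde G_k(t)=\lfloor nt\rfloor/n\pm\hat h(t)/2$. With probability tending to one, (7) therefore applies for all $\theta\in\Theta$, with $b=\pm\hat h(\theta)/2$, $\ell=n^{-1/4}$ and

$$\gamma=\frac1n+\sup_{|t-t'|\le\ell}|\hat h(t)-\hat h(t')|=o_P(n^{-1/2}).$$

Uniformly on $\Theta$, this gives $B_n=\hat h^2/8+o_P(1/n)$ and $q_{2n}-q_{1n}=\hat h+o_P(n^{-1/2})$. By (4) and (14),

$$nE_k^*S^2=n\max_\Theta\frac{\hat h^2}v+o_P(1)\ \Rightarrow\ 4\max_\Theta\frac{\mathbb B^2}v.$$

The left side is at most $Cn\zeta^2$, which is bounded in $L^2$. Therefore $nES^2\to4\nu_\Theta$. Since $E|S|^3=O(n^{-3/2})$, (18) gives $\log Ee^{-tS}=t^2(2\nu_\Theta+o(1))/n$, uniformly for $|t|\le1$.

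Apply (17) and (19) to the other $s$ variables, and put $V=D^2+4\nu_\Theta p/n$. Uniformly for $|t|\le1$,

$$\log E_1\exp\Big(-t\sum_jS_j\Big)=-\frac{tD^2}2+\frac{t^2V}2+o\big(|t|D^2+t^2V\big).$$

If $\liminf D_*>0$, then $T=(D^2/V)\sum_jS_j$ satisfies (16) with $\sigma=D_*$. If $D_*\to0$, then $V\to\infty$, and replacing $t$ by $t/\sqrt V$ shows that $\sum_jS_j/\sqrt V\Rightarrow N(0,1)$. Class 2 is treated in the same way. ∎

For a single admissible percentage, $\nu_\Theta=1$. The formula then has the form obtained for the centroid classifier on Gaussian data by Fan and Fan (2008, Theorem 4). As soon as $\Theta$ contains two points, $\nu_\Theta>1$.

This constant is the price of choosing percentages variable by variable, and it does not depend on the distributions. When $p/n$ dominates $D^2$, a variable-wise choice improves on a fixed percentage only if it multiplies $D^2$ by more than $\sqrt{\nu_\Theta}$. This is in line with the empirical finding of Hennig and Viroli (2016) that a common percentage can be hard to beat.

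### 3.3 Strong variables

Without A2 we do not claim optimality, but the rank VWQC still responds to arbitrary differences between the marginals. Let $\|h_j\|=\sup_x|F_{1j}(x)-F_{2j}(x)|$ and $\Gamma^2=\sum_j\|h_j\|^2$.

**Theorem 4.** *If A1 holds and $D>0$, then, for all $n$ and $p$,*

$$L_R\le\exp\big(Cp/n-cD^4/\Gamma^2\big),$$

*where $C,c>0$ depend only on $\tau$ and $\pi_0$.*

**Proof:** The bound (8) does not use A2. Together with (6), it gives $|\tilde G_k(t)-t|\le\|h\|+C\zeta$ on $[0,1]$. Hence $|\hat q_k-\hat\theta|\le\|h\|+C\zeta$ and $|S|\le C(\|h\|+\zeta)$.

The class 1 integral in (4) is the maximum of $\int_\xi^\theta(\tilde G_1-\theta)$ over $\xi$. Take $\xi=\theta-\pi_1\pi_2h(\theta)$. The Lipschitz property of $G_1$ and (8) give

$$B_n(\theta)\ge\pi_1^2\pi_2^2h(\theta)^2/2-C\zeta\|h\|.$$

Since $\hat\theta$ maximises $B_n/v$ up to $O(n^{-2})$, it follows that $B_n(\hat\theta)\ge cd^2-C\zeta(\|h\|+\zeta)$.

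Because $\pi_1\tilde G_1(t)+\pi_2\tilde G_2(t)=\lfloor nt\rfloor/n$ on $[0,1]$,

$$\pi_1\int_{\hat q_1}^{\hat q_2}(\tilde G_1-\hat\theta)=B_n(\hat\theta)+\int_{\hat\theta}^{\hat q_2}\Big(\frac{\lfloor nt\rfloor}n-\hat\theta\Big)dt\ \ge\ B_n(\hat\theta)-\frac{|\hat q_2-\hat\theta|}n.$$

Replacing $\tilde G_1$ by $G_1^*$ and using (5) gives $E_1^*S\ge cd^2-C\zeta(\|h\|+\zeta)$. For $0\le t\le1$, therefore,

$$\log E_1e^{-tS}\le-tE_1S+Ct^2E_1S^2\le-ctd^2+C\big(t^2\|h\|^2+1/n\big).$$

Sum over $j$, and let $t$ be a small constant multiple of $D^2/\Gamma^2$. This is admissible because $D\le C\Gamma$. Markov's inequality gives the bound for class 1, and class 2 is symmetric. ∎

In particular, if $D^2/p$ is bounded away from zero, the error decreases exponentially in $p$ for every sufficiently large fixed $n$.

## 4 Examples

### 4.1 Differences in location

Let each variable have one of finitely many densities $f_j$, positive and locally Lipschitz in the interior of an interval of support. Let the classes differ by shifts $\pm\delta$. As $\delta\to0$, we have $\epsilon_j=O(\delta)$ and

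$$D^2\sim\delta^2\sum_j\max_{\theta\in\Theta}\frac{f_j(F_j^{-1}(\theta))^2}{\theta(1-\theta)}.$$

A2 and A3 hold if $n\delta^2\to\infty$ and $\liminf p\delta^2>0$. All marginal shapes in the simulation study of Berrettini et al. (2025) are of this type, and so is the Cauchy distribution.

The ratio being maximised is the reciprocal of the asymptotic variance of the sample $\theta$-quantile. So the rank VWQC adapts to the most precise quantile of each variable, although it estimates no density.

### 4.2 Differences in scale

Let every variable be $N(0,1)$ in one class and $N(0,(1+\delta)^2)$ in the other, and take $\Theta=[0.05,0.95]$. Write $z=\mathcal N^{-1}(\theta)$, and let $\varphi$ be the standard normal density.

On the original scale, the population criterion $W/v$ is proportional to

$$\frac{\varphi(z)}{\mathcal N(-z)}+\frac{\varphi(z)}{\mathcal N(z)}.$$

This function is even. It is strictly convex because the normal hazard rate is (Sampford, 1953). The population VWQC therefore selects $\theta=1/2$, where the class quantiles coincide, and has error $1/2$ for every $p$.

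On ranks, $|h(\theta)|=\delta|z|\varphi(z)+O(\delta^2)$. The maximum of $z^2\varphi(z)^2/v(\theta)$ is about $0.61$, attained near $\theta=0.06$ and $\theta=0.94$. Under the same conditions on $\delta$ as in Section 4.1, Theorem 1 shows that $M_R/(\delta\sqrt p)$ tends to about $0.78$. The error tends to zero whenever $p\delta^2\to\infty$.

## 5 Conclusion

When individual variables are weak, the VWQC criterion is usually dominated by the shape of the pooled distribution. Ranking removes this term exactly. The same criterion then finds percentages and weights on which no quantile-based rule can asymptotically improve. The resulting classifier is invariant under strictly increasing transformations of the variables, and it can be computed exactly by sorting.

The optimality is relative to rules that use one percentage from $\Theta$ per variable. It is not Bayes optimality: for Gaussian shifts with $1/2\in\Theta$, for example, $D^2$ is asymptotically $2/\pi$ times the squared Mahalanobis distance. The comparison also excludes percentages tending to 0 or 1, which can be valuable when a density jumps at the end of its support. We have treated two classes and continuous, independent variables, and have carried out no numerical experiments. Extreme percentages, ties, and more than two classes remain to be studied.
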